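# A SHORT PROOF OF THE FANG–LI–YANG CHARACTERIZATION OF STRONG AND STABLE FENCHEL DUALITY FOR DC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a feasible DC problem $\inf_x\{f_1(x)-f_2(x)+g_1(Ax)-g_2(Ax)\}$ in locally convex spaces, Fang, Li, and Yang characterized the weak, strong, and stable dualities with the convexification dual by epigraph conditions. Under their properness assumptions, we obtain all these characterizations from one formula. Each vertical section of their characteristic set is an interval whose endpoint is the dual value, and a finite endpoint belongs to the interval exactly when the dual is solvable in their sense. Their total duality theorems follow with one further identity. We also give a counterexample to their comparison of the two strong dualities and prove a corrected form, which contains the original when $A^*$ is injective.

**Key words.** DC programming, strong Fenchel duality, stable duality, total duality, epigraph

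**AMS subject classifications.** 90C26, 90C46

## 1. Introduction.

Fix a continuous linear operator $A\colon X\to Y$ between real locally convex Hausdorff spaces, together with proper functions $f_1,f_2\colon X\to\mathbb R\cup\{+\infty\}$ and $g_1,g_2\colon Y\to\mathbb R\cup\{+\infty\}$. We assume throughout that

$$
\begin{gathered}
\operatorname{dom}f_1\subseteq\operatorname{dom}f_2,\qquad \operatorname{dom}g_1\subseteq\operatorname{dom}g_2,\\
A(\operatorname{dom}f_1)\cap\operatorname{dom}g_1\ne\emptyset,\qquad H^*:=\operatorname{dom}f_2^*\times\operatorname{dom}g_2^*\neq\emptyset .
\end{gathered}\tag{1.1}
$$

These conditions follow from the standing assumptions of Fang, Li, and Yang [5]. The four functions are also convex in [5], but we shall not need this.

Let $\varphi:=f_1-f_2+g_1\circ A-g_2\circ A$, with value $+\infty$ outside $\operatorname{dom}f_1\cap A^{-1}(\operatorname{dom}g_1)$. For $p\in X^*$, the primal problem is

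$$(P_p)\qquad \inf_{x\in X}\{\varphi(x)-\langle p,x\rangle\}.$$

For $w=(u^*,v^*)\in H^*$ and $y^*\in Y^*$, put

$$L_p(w,y^*):=f_2^*(u^*)+g_2^*(v^*)-f_1^*(p+u^*-A^*y^*)-g_1^*(y^*+v^*).$$

The convexification dual and the Fenchel dual of $(P_p)$ are, respectively,

$$(D_p^C)\quad \inf_{w\in H^*}\sup_{y^*\in Y^*}L_p(w,y^*)\qquad\text{and}\qquad (D_p^F)\quad \sup_{y^*\in Y^*}\inf_{w\in H^*}L_p(w,y^*).$$

Epigraph conditions for Fenchel duality were developed by Burachik and Jeyakumar [2], Boţ and Wanka [1], and Li, Fang, López, and López [6], among others. The main result of [5] carries this approach over to $(D_p^C)$: strong duality at $p=0$ is equivalent to a condition $(FRC)$, and strong duality at every $p$ is equivalent to a condition $(CC)$ [5, Theorems 3.7 and 4.4]. One-sided versions of these conditions characterize weak duality [5, Theorems 3.6 and 4.3].

The proof in [5] has five stages. It reformulates strong duality (Remark 3.1) and establishes a membership test for a characteristic set $K_C$ (Lemma 3.4). It then proves the two implications for weak duality, and uses them in the two implications for strong duality. Finally, it translates the sets to reach the perturbed problems (Proposition 4.2).

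Fajardo and Vidal [4, Lemma 4.1 and Propositions 4.2, 4.3, and 5.1] follow a similar route for $c$-conjugate duals. The argument closest to ours is their [3, Lemma 4.7]. For a sup–inf Lagrange dual with finite value, it places the characteristic set between an open and a closed half-line, and identifies it with the closed one when the dual has a solution. The duality theorems [3, Propositions 4.8–4.10] are then proved one implication at a time, with the help of $e'$-convex hulls.

Our aim is to replace these chains of implications by an exact computation of the vertical sections of $K_C$. This is easiest for the complement of a section, which consists of the strict upper bounds of the functions $L_p(w,\cdot)$. The attainment clause in the definition of strong duality then appears directly, and all four theorems become a comparison of two intervals.

We retain the change of variable from [5, Lemma 3.4(iii)]. The link between attainment and the endpoints of vertical sections is classical for infimal convolutions (see [7] and [1]); here it is applied to the inf–sup problem as a whole. The proof of the main theorem uses only definitions.

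Section 2 fixes notation, and section 3 proves the main theorem. The other two sections are applications. Section 4 corrects the comparison of the two duals in [5, Theorems 3.8 and 4.5], and section 5 derives the total duality results [5, Theorems 5.6–5.9].

## 2. Notation and preliminaries.

The conjugate of a proper function $h$ is $h^*(x^*):=\sup_x\{\langle x^*,x\rangle-h(x)\}$. It never equals $-\infty$, so $L_p$ is well defined with values in $[-\infty,+\infty)$. We write $\operatorname{epi}h:=\{(x,r):r\in\mathbb R,\ h(x)\le r\}$, and $v(\cdot)$ for the optimal value of a problem.

For $c\in[-\infty,+\infty]$, the intervals $(-\infty,c]$ and $(-\infty,c)$ consist of the *real* numbers $t\le c$ and $t<c$, respectively. Both have supremum $c$, with $\sup\emptyset=-\infty$. The (reflected) section of a set $Z\subseteq X^*\times\mathbb R$ at $p$ is

$$Z[p]:=\{t\in\mathbb R:(p,-t)\in Z\}.$$

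Let $E:=\operatorname{epi}\varphi^*$. We have $v(P_p)=-\varphi^*(p)$, and $v(P_p)<+\infty$ by (1.1). In particular,

$$E[p]=(-\infty,v(P_p)].\tag{2.1}$$

Define $T\colon Y^*\times\mathbb R\to X^*\times\mathbb R$ by $T(y^*,r):=(A^*y^*,r)$. If $h$ and $k$ are functions on $X^*$ and $Y^*$ with values in $\mathbb R\cup\{+\infty\}$, then

$$(q,r)\in\operatorname{epi}h+T(\operatorname{epi}k)\iff h(q-A^*z^*)+k(z^*)\le r\ \text{ for some }z^*\in Y^*.\tag{2.2}$$

Indeed, two elements of $\mathbb R\cup\{+\infty\}$ have real upper bounds adding up to $r$ exactly when their sum is at most $r$.

## 3. The conditions (*FRC*) and (*CC*) and strong $C$-dualities.

For $w=(u^*,v^*)\in H^*$, let $b(w):=(u^*+A^*v^*,\,f_2^*(u^*)+g_2^*(v^*))$. The characteristic set of [5] is

$$K_C:=\bigcap_{w\in H^*}\big(\operatorname{epi}f_1^*+T(\operatorname{epi}g_1^*)-b(w)\big).$$

The following notions are those of [5, sections 3 and 4].

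DEFINITION 3.1.

(a) *The problem $(D_p^C)$ is solvable if $\sup_{y^*}L_p(w,y^*)$ is attained for every $w\in H^*$ at which this supremum equals $v(D_p^C)$. (There need not be any such $w$.)*

(b) *Weak $C$-duality holds at $p$ if $v(D_p^C)\le v(P_p)$. Strong $C$-duality holds at $p$ if $v(D_p^C)=v(P_p)$ and $(D_p^C)$ is solvable. A duality is stable if it holds at every $p\in X^*$.*

(c) *The regularity conditions are*

$$
\begin{aligned}
&(SFRC)\colon\ K_C[0]\subseteq E[0],&\qquad &(FRC)\colon\ K_C[0]=E[0],\\
&(SCC)\colon\ K_C\subseteq E,& &(CC)\colon\ K_C=E.
\end{aligned}
$$

LEMMA 3.2. *Under* (1.1)*, for every $p\in X^*$,*

$$K_C[p]=\begin{cases}(-\infty,v(D_p^C)]&\text{if }(D_p^C)\text{ is solvable},\\ (-\infty,v(D_p^C))&\text{otherwise.}\end{cases}\tag{3.1}$$

*Proof.* Let $t\in\mathbb R$. Applying (2.2) to the point $(p,-t)+b(w)$ and writing $z^*=y^*+v^*$, we get

$$t\in K_C[p]\iff\text{for each }w\in H^*\text{ there is }y^*\text{ with }L_p(w,y^*)\ge t.\tag{3.2}$$

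Put $d_w:=\sup_{y^*}L_p(w,y^*)$ and $d:=\inf_w d_w=v(D_p^C)$. Then

$$
\begin{aligned}
t\notin K_C[p]&\iff \text{for some }w,\ L_p(w,y^*)<t\text{ for all }y^*\\
&\iff \text{for some }w,\ \text{either }d_w<t,\text{ or }d_w=t\text{ and }d_w\text{ is not attained}\\
&\iff \text{either }d<t,\text{ or }d=t\text{ and }(D_p^C)\text{ is not solvable}.
\end{aligned}
$$

For the last step, note that some $d_w$ is less than $t$ exactly when $d<t$, while for $d\ge t$ the equality $d_w=t$ means $d_w=d=t$. Taking complements gives (3.1). ∎

We can now prove [5, Theorems 3.6, 3.7, 4.3, and 4.4] together.

THEOREM 3.3. *Assume* (1.1)*, and let $p\in X^*$.*

(i) *$v(D_p^F)\le v(D_p^C)\le v(P_p)$ if and only if $K_C[p]\subseteq E[p]$.*

(ii) *Strong $C$-duality holds at $p$ if and only if $K_C[p]=E[p]$.*

*Consequently, $(SFRC)$ and $(FRC)$ are equivalent to weak and strong $C$-duality at $0$, respectively, and $(SCC)$ and $(CC)$ are equivalent to stable weak and stable strong $C$-duality, respectively.*

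*Proof.* Compare the intervals (3.1) and (2.1), whose endpoints are $d:=v(D_p^C)$ and $a:=v(P_p)<+\infty$. The first lies in the second exactly when $d\le a$. Since $\sup\inf\le\inf\sup$ always holds, this proves (i).

The intervals coincide exactly when $d=a$ and either this value is $-\infty$ or $(D_p^C)$ is solvable. But $d=-\infty$ already implies solvability, because a supremum equal to $-\infty$ is attained at every $y^*$. This proves (ii).

The final assertions follow by taking $p=0$ or letting $p$ range over $X^*$. ∎

## 4. The set $K_L$ and strong $F$-dualities.

Strong $F$-duality holds at $p$ if $v(D_p^F)=v(P_p)$ and the supremum in $(D_p^F)$ is attained. With $u^*$ ranging over $\operatorname{dom}f_2^*$ and $v^*$ over $\operatorname{dom}g_2^*$, put

$$U:=\bigcap_{u^*}\big(\operatorname{epi}f_1^*-(u^*,f_2^*(u^*))\big),\qquad V_{v^*}:=\operatorname{epi}g_1^*-(v^*,g_2^*(v^*)).$$

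Two further sets appear in [5]:

$$K_L:=U+\bigcap_{v^*}T(V_{v^*}),\qquad K_F:=\bigcap_{w\in H^*}\big(\operatorname{epi}(f_1+g_1\circ A)^*-b(w)\big).$$

Under the condition $(LSC)_0$, which says $K_F[0]=E[0]$, it is asserted in [5, Theorem 3.8] that strong $F$-duality at $0$ is equivalent to strong $C$-duality at $0$ together with $K_L[0]=K_C[0]$. The stable version, under $K_F=E$, is [5, Theorem 4.5]. Both statements fail for general $A$.

*Example* 4.1. Take $X=Y=\mathbb R$, $A=0$, $f_1=f_2=g_1=0$, and $g_2=|\cdot|$. Then $f_1^*,f_2^*,g_1^*$ all equal the indicator function of $\{0\}$, and $g_2^*$ is the indicator function of $[-1,1]$. Hence

$$E=K_L=K_C=K_F=\{0\}\times[0,+\infty),$$

and stable strong $C$-duality holds by Theorem 3.3. However, for each $y^*$ there is $v^*\in[-1,1]$ with $y^*+v^*\ne0$, so that $L_0((0,v^*),y^*)=-\infty$. Thus $v(D_0^F)=-\infty<0=v(P_0)$.

The cause is the interchange of $T$ with an intersection in the proof of [5, (3.19)]. The remedy is to use

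$$\widetilde K_L:=U+T\Big(\bigcap_{v^*}V_{v^*}\Big).$$

The definitions give $\widetilde K_L\subseteq K_L\subseteq K_C$, with $\widetilde K_L=K_L$ if $A^*$ is injective. The first assertion below has a $c$-conjugate analogue in [4, Proposition 5.1(i)].

THEOREM 4.2. *Assume* (1.1)*, and let $p\in X^*$. Strong $F$-duality holds at $p$ if and only if $\widetilde K_L[p]=E[p]$. If weak $C$-duality holds at $p$, this is also equivalent to strong $C$-duality at $p$ together with $\widetilde K_L[p]=K_C[p]$.*

*Proof.* The sets $U$ and $\bigcap_{v^*}V_{v^*}$ are the epigraphs of

$$h:=\sup_{u^*}\{f_1^*(\cdot+u^*)-f_2^*(u^*)\}\quad\text{and}\quad k:=\sup_{v^*}\{g_1^*(\cdot+v^*)-g_2^*(v^*)\},$$

neither of which takes the value $-\infty$. The objective of $(D_p^F)$ is $\ell(y^*):=-h(p-A^*y^*)-k(y^*)$, so (2.2) gives

$$\widetilde K_L[p]=\bigcup_{y^*\in Y^*}(-\infty,\ell(y^*)].$$

This union equals $(-\infty,v(P_p)]$ exactly when $\ell$ has maximum $v(P_p)$, which proves the first assertion.

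Under weak $C$-duality, $\widetilde K_L[p]\subseteq K_C[p]\subseteq E[p]$. The outer sets agree exactly when both inclusions are equalities, and Theorem 3.3(ii) completes the proof. ∎

*Remark* 4.1. Adding the Young–Fenchel inequalities for $f_1$ and $g_1$ shows that $K_C\subseteq K_F$. Hence $K_F[p]=E[p]$ implies weak $C$-duality at $p$, and Theorem 4.2 contains [5, Theorems 3.8 and 4.5] when $A^*$ is injective.

## 5. Moreau–Rockafellar conditions and total dualities.

For a proper function $h$ and $x\in\operatorname{dom}h$, write

$$\Gamma_h(x,x^*):=h(x)+h^*(x^*)-\langle x^*,x\rangle\ge0.$$

The subdifferential $\partial h(x)$ is the zero set of $\Gamma_h(x,\cdot)$, and it is empty for $x\notin\operatorname{dom}h$. Thus $x$ solves $(P_p)$ exactly when $p\in\partial\varphi(x)$. Put

$$\partial H(x):=\partial f_2(x)\times\partial g_2(Ax)\subseteq H^*,\qquad \Omega_0:=\{x:\partial H(x)\ne\emptyset\},$$

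and, for $w=(u^*,v^*)\in H^*$,

$$
\begin{aligned}
M_w(x)&:=\partial f_1(x)+A^*\partial g_1(Ax)-u^*-A^*v^*,\\
N_w(x)&:=\partial(f_1+g_1\circ A)(x)-u^*-A^*v^*.
\end{aligned}
$$

We recall the three Moreau–Rockafellar formulas (MRF) and the total duality of [5, Definitions 5.1 and 5.4]. An intersection over an empty index set is $X^*$.

DEFINITION 5.1. *Each of the first three conditions is required at every $x\in\operatorname{dom}\varphi$.*

(a) *The quasi MRF: $\partial\varphi(x)\subseteq\bigcap_{w\in\partial H(x)}M_w(x)$.*

(b) *The MRF: $\partial\varphi(x)\subseteq\bigcap_{w\in H^*}M_w(x)$.*

(c) *The strong MRF: $\bigcap_{w\in\partial H(x)}N_w(x)\subseteq\bigcap_{w\in H^*}M_w(x)$ whenever $x\in\Omega_0$.*

(d) *Stable $\Omega_0$-total $C$-duality: strong $C$-duality holds at every $p$ for which $(P_p)$ has a solution in $\Omega_0$.*

Part (i) of the next theorem gives [5, Theorems 5.8 and 5.9]. Parts (ii) and (iii) are [5, Theorems 5.6 and 5.7].

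THEOREM 5.2. *Assume* (1.1).

(i) *If the MRF holds, $K_C[p]\subseteq E[p]$, and $(P_p)$ has a solution, then strong $C$-duality holds at $p$.*

(ii) *The strong MRF implies stable $\Omega_0$-total $C$-duality.*

(iii) *Stable $\Omega_0$-total $C$-duality implies the quasi MRF.*

*Proof.* Let $p\in\partial\varphi(x)$, so that $a:=v(P_p)=\varphi(x)-\langle p,x\rangle$ is real. For $w=(u^*,v^*)\in H^*$, set

$$
\begin{aligned}
G_1(w,y^*)&:=\Gamma_{f_1}(x,p+u^*-A^*y^*)+\Gamma_{g_1}(Ax,y^*+v^*)\in[0,+\infty],\\
G_2(w)&:=\Gamma_{f_2}(x,u^*)+\Gamma_{g_2}(Ax,v^*)\in[0,+\infty).
\end{aligned}
$$

Expanding the definitions gives

$$a-L_p(w,y^*)=G_1(w,y^*)-G_2(w).\tag{5.1}$$

Moreover, $G_1(w,\cdot)$ has a zero exactly when $p\in M_w(x)$, and $G_2(w)=0$ exactly when $w\in\partial H(x)$.

(i) The MRF gives $p\in M_w(x)$ for all $w\in H^*$. By (5.1) and (3.2), $a\in K_C[p]$. Hence $E[p]\subseteq K_C[p]$, and Theorem 3.3(ii) applies.

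(ii) Suppose $x\in\Omega_0$. For any $w\in\partial H(x)$, (5.1) gives $L_p(w,\cdot)\le a$, so $K_C[p]\subseteq E[p]$ by (3.2). As in the classical optimality condition for DC problems, adding the subgradient inequalities of $\varphi$, $f_2$, and $g_2$ gives $p\in N_w(x)$ for every such $w$. By the strong MRF, $p\in M_w(x)$ for all $w\in H^*$, and we conclude as in (i).

(iii) Let $w\in\partial H(x)$. Then $x\in\Omega_0$, so $a\in E[p]=K_C[p]$ by Theorem 3.3(ii). By (3.2), some $y^*$ satisfies $L_p(w,y^*)\ge a$. Since $G_2(w)=0$, (5.1) forces $G_1(w,y^*)=0$, and hence $p\in M_w(x)$. ∎

## REFERENCES

[1] R. I. BOŢ AND G. WANKA, *A weaker regularity condition for subdifferential calculus and Fenchel duality in infinite dimensional spaces*, Nonlinear Anal., 64 (2006), pp. 2787–2804.

[2] R. S. BURACHIK AND V. JEYAKUMAR, *A dual condition for the convex subdifferential sum formula with applications*, J. Convex Anal., 12 (2005), pp. 279–290.

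[3] M. D. FAJARDO AND J. VIDAL, *Lagrange duality on DC evenly convex optimization problems via a generalized conjugation scheme*, arXiv:2403.11248, 2024.

[4] M. D. FAJARDO AND J. VIDAL, *On Fenchel c-conjugate dual problems for DC optimization: characterizing weak, strong and stable strong duality*, arXiv:2501.08061, 2025.

[5] D. H. FANG, C. LI, AND X. Q. YANG, *Stable and total Fenchel duality for DC optimization problems in locally convex spaces*, SIAM J. Optim., 21 (2011), pp. 730–760.

[6] C. LI, D. H. FANG, G. LÓPEZ, AND M. A. LÓPEZ, *Stable and total Fenchel duality for convex optimization problems in locally convex spaces*, SIAM J. Optim., 20 (2009), pp. 1032–1051.

[7] T. STRÖMBERG, *The operation of infimal convolution*, Dissertationes Math. (Rozprawy Mat.), 352 (1996), pp. 1–58.
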